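\documentclass[preprint,11pt,a4paper,authoryear]{elsarticle}
\usepackage[margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,lmodern,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hmu}{\widehat\mu}
\makeatletter\let\ps@pprintTitle\ps@plain\makeatother
\allowdisplaybreaks[1]

\begin{document}
\begin{frontmatter}
\title{Economic Links versus Common States in\\ Conditional Asset Pricing Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Attention across firms can improve return forecasts because firms affect one another, or because other firms reveal a latent market state. We study when the two explanations can be told apart. Our test runs a network on disjoint groups of firms and looks for negatively correlated forecast errors. For any fixed network, it is valid in finite samples whenever firm histories are i.i.d.\ given unrestricted common shocks. For conditional factor models with smooth pricing functions, weak temporal dependence, and Gaussian innovations, we prove a dichotomy as the number of firms $N$ grows. Either a version of the test built from the true model succeeds with a number of dates that does not depend on $N$, or every panel of fixed length is asymptotically indistinguishable from one without links. Under a strict factor structure, the first case occurs exactly when other firms have a first-order effect on some factor-hedged portfolio. With weak residual factors, we find the exact boundary assuming a smooth finite-dimensional state and conditionally independent dates. When loadings depend on own characteristics, these results give the sharp identified set for cross-firm effects, and a strict factor structure point identifies the hedged links in mispricing. In contrast, with conditionally independent dates, links that act only through factor risk premia cannot be detected from $o(N^2)$ dates.
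\end{abstract}

\begin{keyword}
Asset pricing; Cross-firm attention; Reflection problem; Partial identification.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Information about one firm often predicts the returns of another. The economic meaning of this fact depends on its source. It may reflect a link between the firms, such as the customer relationships studied by \citet{CohenFrazzini2008}. It may instead arise because both firms respond to conditions that the econometrician does not observe. The two accounts can produce nearly the same forecasts, yet they disagree about what would happen to the second firm if the first one changed.

Flexible pricing models have made this distinction more pressing. \citet{IPCA} let characteristics determine factor loadings, and \citet{Fan2022} use neural networks to separate conditional mispricing from risk compensation. \citet{Kelly2025} and \citet{AvramovHe2026} allow information to pass between assets. The conditional asset pricing transformer (CAP-T) of \citet{Fu2026} combines these developments. It fits separate attention networks to mispricing and risk compensation, and it relates the firm associations in each network to documented economic links. Its theory, however, concerns conditional expectations. A network can attend usefully to the whole market even when no firm affects any other, since the cross section measures the market state. Results that recover attention parameters from the function a network computes \citep{Henry2025,Konda2026} do not resolve this issue, because the interpretation of that function is itself in question.

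The difficulty is a form of the reflection problem of \citet{Manski1993}, in which contextual effects must be separated from correlated effects. Established solutions use variation in group size \citep{Lee2007}, variance contrasts between types of groups \citep{Graham2008}, the structure of a known network \citep{Bramoulle2009}, or shocks to a few large units \citep{GabaixKoijen2024}. The market seen by a softmax transformer need not offer any of these. There is one group, every firm may attend to every other, the interaction is nonlinear, and each firm may be small.

Several earlier ideas are close to ours. We formulate the absence of links through the common-shock sampling framework of \citet{Andrews2005}. It is classical that conditionally i.i.d.\ variables cannot be negatively correlated. On the other hand, \citet{DiaconisFreedman1980} show that any $o(\sqrt N)$ members of an exchangeable sequence of length $N$ are nearly conditionally i.i.d.; our question concerns all $N$ members. \citet{VerSteeg2013} test for contagion through inequalities that latent variables cannot violate, in a discrete model with static latent traits. In factor models with several treatments and outcomes, \citet{Zheng2021} and \citet{Kang2023} bound confounding bias by residual variation. Our identified set has the same general form as their bounds, but we impose no model on the competing confounder and allow the interaction to be a deep network. This paper makes four contributions.

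First, we construct a test of the hypothesis that firm histories are i.i.d.\ given common shocks. Suppose that a network is run separately on two random halves of the market. If it only measures a latent state, the errors of the two halves are nonnegatively correlated. If returns respond to the firms actually present, then whatever one half overstates the other tends to understate. With several groups, a theorem from extremal graph theory converts this observation into a finite-sample $p$-value. Validity requires no condition on moments, serial dependence, or the dimension of the common shocks.

Second, we show that this family of tests detects all the links that a panel of bounded length can reveal. For smooth pricing functions, weak temporal dependence, and Gaussian innovations, we give an explicit condition with the following property. If it fails, one of our tests has high power with a fixed number of dates. If it holds, the entire panel is close in total variation to a model without links. Under a strict factor structure the state may be infinite-dimensional. With weak residual factors we require a smooth finite-dimensional state and conditionally independent dates.

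Third, under the same conditions and with loadings that depend on own characteristics, we obtain the sharp large-market identified set for the structural cross-firm effect. Under a strict factor structure, the factor-hedged part of this effect is point identified and equals the corresponding derivative of the mispricing network. No instrument or prespecified network is used.

Fourth, we show that links in factor risk premia behave differently. With Gaussian innovations and conditionally independent dates, they can be replaced by a latent state at a total variation cost of order at most $\sqrt T/N$, where $T$ is the number of dates. The decomposition into mispricing and risk compensation therefore also determines which cross-firm relationships the data can support as structural.

Section~\ref{sec:model} describes the model and the test. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

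\section{The Model and Methodology}\label{sec:model}

We begin with the return equation and the hypothesis of no links. We then define the derivative that measures links in a transformer, and finally give the testing procedure.

\subsection{Conditional Factor Model and Common States}

Let $y_{it}$ be the excess return of firm $i\le N$ at date $t\le T$, and let $x_{it}\in\mathcal X=[0,1]^P$ contain its characteristics, observed before that return. Write $\hmu_t=N^{-1}\sum_i\delta_{x_{it}}$ for the cross section. We use the return equation of \citet{Fu2026} in a form that treats firms symmetrically:
\begin{equation}\label{eq:model}
\begin{aligned}
y_{it}&=\alpha(x_{it},\hmu_t)+\beta(x_{it},\hmu_t)^\top\{\lambda(\hmu_t)+\zeta_t\}+u_{it},\\
u_{it}&=N^{-1/2}\gamma(x_{it},\mu_t)^\top\eta_t+\sigma e_{it}.
\end{aligned}
\end{equation}
Here $\alpha$ is mispricing, $\beta\in\R^K$ contains loadings, $\lambda$ contains risk premia, and $\zeta_t$ contains factor innovations. The latent state $\mu_t$ is the distribution from which characteristics are drawn. The $J$ weak factors $\eta_t$ allow residual correlation while keeping the residual covariance bounded in operator norm. We call $J=0$ a \emph{strict factor structure}. Orthogonality of $\alpha$ and $\beta$ is allowed but is not needed.

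Equation~\eqref{eq:model} describes the distribution of the data, which we denote by $\PP_{N,T}$. It does not by itself say that firms affect one another. Let $W_i=(x_{it},y_{it})_{t\le T}$ be the history of firm $i$. The \emph{common-state hypothesis} is
\begin{equation}\label{eq:null}
\mathcal H_0:\quad W_1,\ldots,W_N\text{ are i.i.d.\ given some latent random element }Z.
\end{equation}
We also write $\mathcal H_0$ for the set of all such laws. It allows any number of factors of any strength, nonlinear and time-varying exposures, persistent firm effects, and any dependence between common shocks to characteristics and to returns. We write $\mathcal H_{00}\subset\mathcal H_0$ for the laws under which dates are also independent given $Z$.

The substantive restriction in \eqref{eq:null} is that firms are random draws given the common shocks. Conditional independence without identical distributions would restrict nothing, since $Z$ could be the data.

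\subsection{Transformer Pricing Functions}

A softmax transformer with one token per firm and shared weights depends on other firms only through their distribution \citep[see, e.g.,][]{Sander2022}. Starting from $h_0(x)=x$, its layers take the form
\begin{equation}\label{eq:transformer}
h_{l+1}(x)=\Psi_l\left(h_l(x),\left\{
\frac{\int e^{s_{lm}(h_l(x),h_l(x'))}v_{lm}(h_l(x'))\,\mu(dx')}
{\int e^{s_{lm}(h_l(x),h_l(x'))}\,\mu(dx')}\right\}_{m}\right),
\end{equation}
where $m$ indexes heads and $\Psi_l$ includes the residual and feedforward operations.

Fix an integer $q>P/2$. Let $H$ be the $L^2$ Sobolev space of order $q$ on $\mathcal X$, and let $H^*$ be its dual, with norm $\|\cdot\|_*$. The space $H$ is a Banach algebra and embeds compactly in $C(\mathcal X)$. Hence the probability measures on $\mathcal X$ form a compact convex set $\mathcal P\subset H^*$. We call $F(x,\mu)$ \emph{regular} if $\mu\mapsto F(\cdot,\mu)\in H$ extends to a twice continuously differentiable map on a neighborhood of $\mathcal P$. The definition applies coordinatewise to vectors and includes functions of $\mu$ alone.

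\begin{lemma}[Regularity of Softmax Transformers]\label{lem:regular}
If the maps $\Psi_l$, $s_{lm}$, and $v_{lm}$ are infinitely differentiable, then every layer of \eqref{eq:transformer} is regular.
\end{lemma}

Writing $\dot F_\mu$ for the derivative, define the \emph{link kernel}
\[
\kappa_F(x,x';\mu)=\dot F_\mu[\delta_{x'}-\mu](x).
\]
It is continuous and integrates to zero against $\mu(dx')$. Uniformly over $\mu,\mu'\in\mathcal P$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Big\|F(\cdot,\mu')-F(\cdot,\mu)-\int\kappa_F(\cdot,x';\mu)\,\mu'(dx')\Big\|_H\le C\|\mu'-\mu\|_*^2 .
\end{equation}
Thus, moving one firm from $x'$ to $x''$ changes the value of $F$ for another firm at $x$ by $N^{-1}\{\kappa_F(x,x'';\hmu_t)-\kappa_F(x,x';\hmu_t)\}+O(N^{-2})$.

\subsection{The Testing Algorithm}

The inputs are working versions of $\alpha$ and $\beta$, a portfolio weight $w(x)$, and a number of groups $2\le k\le N$. Two optional inputs are a date weight $\chi(\mu,\phi)$ and an adjustment $\Lambda(\mu)$. The basic test uses $\chi=1$ and $\Lambda=0$.

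\medskip
\noindent\textbf{S1. Split the market.}
Without using the data, choose disjoint groups $A_1,\ldots,A_k$ of $n=\lfloor N/k\rfloor$ firms. Let $\hmu_{at}=n^{-1}\sum_{i\in A_a}\delta_{x_{it}}$.

\medskip
\noindent\textbf{S2. Forecast and hedge within each group.}
For each $a$ and $t$, regress $y_{it}-\alpha(x_{it},\hmu_{at})$ on $\beta(x_{it},\hmu_{at})$ over $i\in A_a$. Denote the minimum-norm least squares coefficient by $\widehat\phi_{at}$ and the residuals by $\widehat e_{it}$. The networks see only the firms in the group.

\medskip
\noindent\textbf{S3. Form the error series.}
Let $G_a\in\R^T$ have entries
\[
G_{at}=\chi(\hmu_{at},\widehat\phi_{at})\Big\{\frac1n\sum_{i\in A_a}w(x_{it})\widehat e_{it}-\Lambda(\hmu_{at})\Big\}.
\]

\medskip
\noindent\textbf{S4. Compute the $p$-value.}
Set $r=0$ if some $G_a$ is zero, and otherwise use the first formula below. Then compute $p$ from the second:
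\begin{equation}\label{eq:pvalue}
r=\max\Big\{0,\ -\max_{a<b}\frac{G_a^\top G_b}{\|G_a\|_2\|G_b\|_2}\Big\},
\qquad
p=\pi_k(r):=\prod_{j=1}^{k-1}\Big(1-\frac{jr}{1+r}\Big).
\end{equation}

\section{Theory}\label{sec:theory}

We first establish validity and power, and then show that the power condition cannot be improved. Validity uses none of the following assumptions. They describe the alternatives \eqref{eq:model} that we analyze. The functions, the state process, and the innovation laws do not vary with $N$ or $T$, and neither do the constants denoted by $C$.

\begin{assumption}[Regular Pricing Functions]\label{as:regular}
The functions $\alpha,\beta,\lambda,\gamma$ are regular and $\sigma>0$. The states lie in a compact set $\mathcal M\subset\mathcal P$. For each $\mu\in\mathcal M$, the $K+J$ coordinates of $\beta(\cdot,\mu)$ and $\gamma(\cdot,\mu)$ are linearly independent in $L^2(\mu)$.
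\end{assumption}

\begin{assumption}[States, Characteristics, and Innovations]\label{as:dynamics}
\leavevmode
\begin{itemize}
\item[(i)] The process $(\mu_t)$ is stationary and geometrically $\beta$-mixing.
\item[(ii)] Given the state path, the histories $(x_{it})_t$ are i.i.d.\ across firms, $x_{it}$ has law $\mu_t$, and
$|\Cov\{f(x_{it}),g(x_{it'})\}|\le c_{|t-t'|}\|f\|_\infty\|g\|_\infty$
for all bounded $f,g$ and a fixed summable sequence $(c_j)$.
\item[(iii)] The arrays $(\zeta_t)$, $(\eta_t)$, and $(e_{it})$ are independent of one another and of the states and characteristics. Each is i.i.d.\ with mean zero, identity covariance, and finite moments of all orders.
\end{itemize}
\end{assumption}

\begin{assumption}[Conditionally Independent Dates]\label{as:dates}
Given the state path, the characteristics are independent across dates.
\end{assumption}

\begin{assumption}[Smooth Finite-Dimensional State]\label{as:state}
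We have $\mathcal M=\{\mu_z:z\in[0,1]^d\}$, where $z\mapsto\mu_z$ is injective and $\mu_z$ has a positive density $f(x,z)$ that is smooth on $\mathcal X\times[0,1]^d$. The score $s_z=\partial_z\log f(\cdot,z)$ has nonsingular covariance $\mathcal I_z$ under $\mu_z$. The state at date $t$ is $\mu_{z_t}$, and $(z_1,\ldots,z_T)$ has a continuous positive density for each $T$.
\end{assumption}

Assumptions~\ref{as:regular} and~\ref{as:dynamics} permit an infinite-dimensional state and serially dependent characteristics. Assumption~\ref{as:state} parallels the manifold condition of \citet{Fu2026}. It restricts the distribution from which firms are drawn, whereas their condition restricts the realized characteristic matrix.

Let $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$. For $w\in H$, let $\Pi_\mu w\in H$ be the residual from projecting $w$ on $\beta(\cdot,\mu)$ in $L^2(\mu)$. This is the factor-hedged version of the portfolio $w$. At a state $\mu$ and factor return $\phi$, the influence of a firm at $x'$ on this portfolio is
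\begin{equation}\label{eq:psi}
\psi(x')=\big\langle\Pi_\mu w,\ \kappa_\alpha(\cdot,x';\mu)+\kappa_\beta(\cdot,x';\mu)^\top\phi\big\rangle_\mu .
\end{equation}
The link variance, weak-factor variance, and idiosyncratic variance of the portfolio, each multiplied by $N$, are to first order
\[
V=\|\psi\|_\mu^2,\qquad
U=\|\langle\Pi_\mu w,\gamma(\cdot,\mu)\rangle_\mu\|_2^2,\qquad
S=\sigma^2\|\Pi_\mu w\|_\mu^2 .
\]
Expectations and almost sure statements about these quantities refer to $(\mu,\phi)=(\mu_t,\lambda(\mu_t)+\zeta_t)$. The kernel $\kappa_\lambda$ does not appear in \eqref{eq:psi}.

\subsection{Validity and Power}

\begin{theorem}[Finite-Sample Validity]\label{thm:valid}
For all $N$ and $T$, all fixed measurable inputs to the algorithm, and every law in $\mathcal H_0$,
\[
\PP(p\le\tau)\le\tau,\qquad 0<\tau<1 .
\]
\end{theorem}

Theorem~\ref{thm:valid} does not require the working networks to be smooth or correctly specified. They may also be trained on firms held out from the test, since those histories can be added to $Z$. The proof uses the clique bound of \citet{Zykov1949} through the argument of \citet{MotzkinStraus1965}. The use of such graph inequalities for i.i.d.\ random vectors goes back to \citet{Katona1969}.

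For power, let $w\in H$, let $\chi$ be bounded and Lipschitz on $\mathcal P\times\R^K$, and let $\Lambda$ be regular and vanish on $\mathcal M$. We call such inputs \emph{admissible}. With $\ell=\kappa_\Lambda(\cdot;\mu)$, define
\begin{equation}\label{eq:rho}
\rho=\frac{\E\big[\chi^2\{V+2\langle\psi,\ell\rangle_\mu-U\}\big]}
{\E\big[\chi^2\{\|\psi+\ell\|_\mu^2+S\}\big]},
\end{equation}
with $\rho=0$ if the denominator vanishes. The numerator never exceeds the denominator. For the basic test, $\rho=\E(V-U)/\E(V+S)$.

\begin{theorem}[Power in Large Markets]\label{thm:power}
Suppose that Assumptions~\ref{as:regular} and~\ref{as:dynamics} hold, and fix admissible inputs with $\rho>0$. Let the working functions be within $C/N$ of the true $\alpha$ and $\beta$ in $H$, uniformly on $\mathcal P$. Then, as $N\to\infty$, uniformly over $2\le k\le N^{1/10}$ and $T\le N^{1/10}$,
\[
\PP_{N,T}\big(p\le e^{-\rho(k-1)/4}\big)\ge1-\frac{Ck^4}{T}-o(1).
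\]
\end{theorem}

Any level and any power below one are therefore reached with $k$ and $T$ that do not depend on $N$. Because the $p$-value is exponentially small in $k$, the networks can also be selected on the test sample.

\begin{corollary}[Unknown Networks]\label{cor:unknown}
Consider a known family $(\alpha_\theta,\beta_\theta)$, $\theta\in[0,1]^{d_\theta}$, that is Lipschitz in $\theta$ in the norm of $H$, uniformly on $\mathcal P$. Take $k=\lceil\log^2N\rceil$ and $T=\lceil\log^9N\rceil$. Run the basic test for every $\theta$ on the grid of mesh $1/N$ and every $w$ among the first $N$ monomials. Let $p^*$ be $N(N+1)^{d_\theta}$ times the smallest $p$-value. Then $\PP(p^*\le\tau)\le\tau$ under $\mathcal H_0$. Moreover, $p^*\to0$ in probability under any model with $(\alpha,\beta)$ in the family that satisfies Assumptions~\ref{as:regular} and~\ref{as:dynamics}, has $J=0$, and has $\E V>0$ for some $w\in H$.
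\end{corollary}

\subsection{The Boundary between Links and Common States}

Under Assumption~\ref{as:state}, let $\mathcal S_\mu$ be the span of the coordinates of the score at $\mu$. The following condition determines whether a latent state can imitate the links:
\begin{equation}\label{eq:condition}
\text{almost surely, for every }w\in H,\qquad V\le U\quad\text{and}\quad\psi\in\mathcal S_\mu .
\end{equation}
If $J=0$, then $U=0$, and we read \eqref{eq:condition} as $V=0$ whether or not Assumption~\ref{as:state} holds.

\begin{theorem}[Detection Dichotomy]\label{thm:dichotomy}
Suppose that Assumptions~\ref{as:regular} and~\ref{as:dynamics} hold with Gaussian innovations. Suppose also that either $J=0$ or Assumptions~\ref{as:dates} and~\ref{as:state} hold.
\begin{itemize}
\item[(i)] If \eqref{eq:condition} fails, there are admissible inputs with $\rho>0$. For all $\tau,\epsilon\in(0,1)$, there are then fixed $k$ and $T$ such that the test based on these inputs and the true $\alpha,\beta$ satisfies
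\[
\liminf_{N\to\infty}\PP_{N,T}(p\le\tau)\ge1-\epsilon .
\]
\item[(ii)] If \eqref{eq:condition} holds, then for every fixed $T$,
\[
\lim_{N\to\infty}\ \inf_{Q\in\mathcal H_0}\TV(\PP_{N,T},Q)=0 .
\]
Hence every level-$\tau$ test of $\mathcal H_0$ has limiting power at most $\tau$.
\end{itemize}
\end{theorem}

Both parts of \eqref{eq:condition} have an economic interpretation. A network that only infers the state should respond to another firm only through that firm's information about the state, which gives $\psi\in\mathcal S_\mu$. Such a network must also make an error in inferring the state. This error is shared by all firms and leaves a weak factor in the residuals, with variance $V/N$ in the hedged portfolio. If the residuals contain less common variation than this, the network forecasts better than a measurement of a latent state could. Theorem~\ref{thm:dichotomy} shows that these are the only two obstructions.

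We next ask which structural effects are consistent with the data. For a regular $F$, let $\mathcal H_0(F)$ be the set of laws under which
\[
y_{it}=F(x_{it},\hmu_t)+\varepsilon_{it},
\qquad (x_{it},\varepsilon_{it})_{t\le T}\text{ are i.i.d.\ across firms given some }Z .
\]
Here $\kappa_F$ is the structural effect of one firm on another, and $\varepsilon_{it}$ contains unrestricted correlated effects. Call $F$ \emph{compatible} if the total variation distance from $\PP_{N,T}$ to $\mathcal H_0(F)$ tends to zero as $N\to\infty$, for every fixed $T$. Write $\psi_F(x')=\langle\Pi_\mu w,\kappa_F(\cdot,x';\mu)\rangle_\mu$, and let $\Pi_\mu$ act on the first argument of a kernel.

\begin{corollary}[Sharp Identified Set]\label{cor:identified}
Suppose that the conditions of Theorem~\ref{thm:dichotomy} hold and that $\beta$ depends only on own characteristics. A regular $F$ is compatible if and only if, almost surely and for every $w\in H$,
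\[
\|\psi_F-\psi\|_\mu^2\le U\quad\text{and}\quad\psi_F-\psi\in\mathcal S_\mu .
\]
If $J=0$, then $F$ is compatible if and only if, almost surely,
\[
\Pi_\mu\kappa_F=\Pi_\mu\kappa_\alpha\qquad\mu\otimes\mu\text{-almost everywhere}.
\]
In both cases, adding $\beta(x)^\top c(\mu)$ to $F$, for any regular $c$, preserves compatibility.
\end{corollary}

Under a strict factor structure, every compatible structural model thus has the same hedged links as the mispricing network. Weak factors enlarge this point to a set whose radius in each hedged portfolio is at most $\sqrt U$. Links within the loading space remain unrestricted. The last result shows that much longer panels do not reveal them either.

\begin{theorem}[Links in Factor Risk Premia]\label{thm:premia}
Suppose that Assumptions~\ref{as:regular}--\ref{as:dates} hold with Gaussian innovations.
\begin{itemize}
\item[(i)] There is a joint law of states, factor returns, and characteristics with two properties. Given the states and factor returns, the $x_{it}$ are independent over $(i,t)$ and identically distributed over $i$. Using these factor returns in place of $\lambda(\hmu_t)+\zeta_t$ in \eqref{eq:model} gives a panel within total variation $C\sqrt T/N$ of $\PP_{N,T}$. In particular, if $\alpha$ and $\beta$ depend only on own characteristics, then for all $N$ and $T$,
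\[
\inf_{Q\in\mathcal H_{00}}\TV(\PP_{N,T},Q)\le\frac{C\sqrt T}{N}.
\]
\item[(ii)] There is a model of the latter kind against which a level-$\tau$ test of $\mathcal H_{00}$ has power tending to one as $N\to\infty$ through even values and $T/N^2\to\infty$.
\end{itemize}
\end{theorem}

Part (i) holds however much $\lambda(\hmu_t)$ contributes to forecasts. Part (ii) shows that the order $N^2$ cannot be increased for $\mathcal H_{00}$. We do not claim that this many dates suffice against the larger class $\mathcal H_0$.

\section{An Analytical Example}\label{sec:example}

Let $P=1$, let $\mu_z$ have density proportional to $e^{zx}$, and let $z_t$ be i.i.d.\ uniform on $[0,1]$. Take Gaussian innovations and conditionally independent dates. With $m(\mu)=\int x\,\mu(dx)$, the output of one uniform attention head, set
\[
\beta=1,\qquad\alpha(x,\mu)=\theta\{x-m(\mu)\}m(\mu),\qquad\gamma(x,\mu)=\omega x,
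\]
where $\omega=0$ means $J=0$. Let $v_z$ be the variance of $\mu_z$. Then $\Pi_\mu\kappa_\alpha=\theta(x-m)(x'-m)$, so $\psi$ is always a multiple of the score $x'-m$, and
\[
V=\theta^2v_z\Cov_\mu(w,x)^2,\qquad U=\omega^2\Cov_\mu(w,x)^2 .
\]
The variance $v_z=z^{-2}-\{4\sinh^2(z/2)\}^{-1}$ has maximum $1/12$, attained at $z=0$. By Theorem~\ref{thm:dichotomy}, the links can be distinguished from a common state with a bounded number of dates if and only if
\[
\theta^2>12\,\omega^2 .
\]
If the same head instead enters the risk premium, so that $\alpha=0$ and $\lambda=\theta m(\mu)$, we obtain a linear-in-means model. Theorem~\ref{thm:premia} then rules out detection from $o(N^2)$ dates for every fixed $\theta$, even when $\omega=0$.

\section{Conclusion}\label{sec:conclusion}

This paper gives a finite-sample test of whether cross-firm predictability can be attributed to common shocks. For the smooth Gaussian models of Theorem~\ref{thm:dichotomy}, it also characterizes exactly when a large market and a bounded number of dates can answer that question. Hedged links in mispricing are identified up to an amount governed by weak residual factors, while links in factor risk premia can be imitated by a latent state.

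The analysis has limits. A rejection shows that firms are not conditionally i.i.d., and reading it as a link in returns presumes that the construction of the data has not created dependence. Ranking or demeaning must therefore be done within each group. The power and identification results assume that the interacting market is observed and that pricing functions are regular, so they do not cover ReLU networks or attention that concentrates on a few firms as $N$ grows. We have not optimized the power bound or evaluated the test on equity data. These are natural next steps.

\appendix
\section{Proofs}

We use the Marcinkiewicz--Zygmund inequality in Hilbert space: for $m\ge2$, the norm of an average of $n$ independent centered vectors with bounded $m$th moments has $m$th moment at most $C_mn^{-m/2}$. Given the states, it applies in $H^*$ to $\delta_{x_{it}}-\mu_t$ and to $e_{it}\delta_{x_{it}}$.

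\subsection{Proof of Lemma~\ref{lem:regular}}

Let $C^{q,q}$ be the space of functions on $\mathcal X^2$ with continuous mixed derivatives of order at most $q$ in each argument. Both $C^q(\mathcal X)$ and $C^{q,q}$ are Banach algebras on which composition with a smooth function is a smooth map, by the chain rule and Taylor's formula. Suppose that $\mu\mapsto h_l\in C^q$ is smooth near $\mathcal P$, as it is for $l=0$. The map $h\mapsto(h(x),h(x'))$ is bounded and linear into $C^{q,q}$, so the integrands in \eqref{eq:transformer} depend smoothly on $\mu$ as elements of $C^{q,q}$. Integration in $x'$ extends to a bounded bilinear map $C^{q,q}\times H^*\to C^q$. The denominators are positive on $\mathcal P$, and hence on a neighborhood of it. Thus $\mu\mapsto h_{l+1}\in C^q$ is smooth. The embedding $C^q\subset H$ completes the induction.\qed

\subsection{Proof of Theorem~\ref{thm:valid}}

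Given $Z$, the vectors $G_1,\ldots,G_k$ are i.i.d., because each is the same function of a different group. If $m$ unit vectors have pairwise inner products at most $-r_0<0$, the squared norm of their sum is at most $m-m(m-1)r_0$, so $m\le1+1/r_0$. In particular $r\le1/(k-1)$. The function $\pi_k$ is continuous and strictly decreasing on $[0,1/(k-1)]$, with $\pi_k(0)=1$. It therefore suffices to prove that $\PP(r\ge r_0)\le\pi_k(r_0)$ for i.i.d.\ vectors and $0<r_0\le1/(k-1)$.

Call two vectors adjacent if both are nonzero and their cosine is at most $-r_0$. No vector is adjacent to itself. For a law with finitely many masses $(\nu_v)$,
\[
\PP(r\ge r_0)=k!\sum_{\text{cliques }B,\ |B|=k}\ \prod_{v\in B}\nu_v .
\]
Two nonadjacent support points never occur in the same product. The expression is therefore affine in a transfer of mass between them, and all their mass can be moved to one of them without decreasing it. After finitely many transfers the support is a clique, of size $m\le1+1/r_0$. If $m<k$, the expression is zero. Otherwise, Maclaurin's inequality bounds it by
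\[
k!\binom mk m^{-k}=\prod_{j=1}^{k-1}\Big(1-\frac jm\Big)\le\pi_k(r_0).
\]
For a general law, apply this bound to the empirical law of $M$ independent draws and take expectations. This gives $\prod_{j<k}(1-j/M)\,\PP(r\ge r_0)\le\pi_k(r_0)$. Let $M\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:power}}

Put $\phi_t=\lambda(\mu_t)+\zeta_t$ and $w_t=\Pi_{\mu_t}w$, and let $\psi_t,\ell_t,\chi_t,\gamma_t$ be evaluated at $(\mu_t,\phi_t)$. Write $\mathbb G_{at}g=n^{-1/2}\sum_{i\in A_a}g(x_{it})$ and
\[
L_{at}=\chi_t\Big\{\frac1k\sum_{b=1}^k\mathbb G_{bt}\psi_t-\mathbb G_{at}(\psi_t+\ell_t)
+\frac{\langle w_t,\gamma_t\rangle_{\mu_t}^\top\eta_t}{\sqrt k}
+\frac{\sigma}{\sqrt n}\sum_{i\in A_a}w_t(x_{it})e_{it}\Big\}.
\]

\emph{Step 1: linearization.}
Let $M=N^{1/100}$, $\delta=M/\sqrt n$, and $M_t=1+\|\zeta_t\|_2+\|\eta_t\|_2$. By Markov's inequality with a high moment and a union bound, with probability $1-o(1)$ we have, for all $a$ and $t$,
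\[
\|\hmu_{at}-\mu_t\|_*\le\delta,\qquad
\Big\|\frac1n\sum_{i\in A_a}e_{it}\delta_{x_{it}}\Big\|_*\le\delta,\qquad M_t\le M .
\]
Work on this event. Fewer than $k$ firms are left out of the groups and $k/N\le\delta^2$, so $\hmu_t=k^{-1}\sum_b\hmu_{bt}+O(\delta^2)$ in $H^*$. Let $\widetilde\phi_t=\lambda(\hmu_t)+\zeta_t=\phi_t+O(\delta)$. By \eqref{eq:taylor}, the dependent variable in S2 equals the regressor times $\widetilde\phi_t$, plus $\Xi(x_{it})+\sigma e_{it}$, where
\[
\Xi=\int(\kappa_\alpha+\kappa_\beta^\top\phi_t)(\cdot,x';\mu_t)\,(\hmu_t-\hmu_{at})(dx')+N^{-1/2}\gamma_t^\top\eta_t+O(M\delta^2)
\]
in $H$. The remainder includes the $O(M/N)$ error from the working functions. In particular, $\|\Xi\|_H=O(M\delta)$.

The Gram matrix of the regressors is within $O(\delta)$ of $\int\beta\beta^\top(\cdot,\mu_t)\,d\mu_t$, which is uniformly invertible on $\mathcal M$. Hence $\widehat\phi_{at}=\phi_t+O(M\delta)$. Likewise, the residual $\widehat w$ from projecting $w$ on the regressors in $L^2(\hmu_{at})$ satisfies $\|\widehat w-w_t\|_H=O(\delta)$. Since $H$ is an algebra,
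\begin{align*}
\frac1n\sum_{i\in A_a}w(x_{it})\widehat e_{it}
&=\int\widehat w\,\Xi\,d\hmu_{at}+\frac\sigma n\sum_{i\in A_a}\widehat w(x_{it})e_{it}\\
&=\langle w_t,\Xi\rangle_{\mu_t}+\frac\sigma n\sum_{i\in A_a}w_t(x_{it})e_{it}+O(M\delta^2).
\end{align*}
Also, $\Lambda(\hmu_{at})=\int\ell_t\,d\hmu_{at}+O(\delta^2)$ because $\Lambda(\mu_t)=0$, and $\chi(\hmu_{at},\widehat\phi_{at})=\chi_t+O(M\delta)$. Using \eqref{eq:psi} and $n\ge N^{9/10}/2$, we obtain
\begin{equation}\label{eq:remainder}
\max_{a,t}|\sqrt n\,G_{at}-L_{at}|\le C\sqrt n\,M^2\delta^2\le CN^{-2/5}=o(1/k).
\end{equation}

\emph{Step 2: the Gram matrix of the error series.}
Let $B$ be the denominator in \eqref{eq:rho}. Given the states and $(\zeta_t)$, the groups are independent and $\psi_t,\ell_t$ are centered. The conditional mean of $L_{at}L_{bt}$ is therefore
\[
\chi_t^2\Big[\frac{V-2\langle\psi,\psi+\ell\rangle_\mu+U}{k}+\mathbf 1\{a=b\}\big(\|\psi+\ell\|_\mu^2+S\big)\Big].
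\]
Thus $\E L_{at}L_{bt}=B(\mathbf 1\{a=b\}-\rho/k)$.

To bound the variance, condition on $(\mu_t,\zeta_t,\eta_t)_t$. Each $L_{at}$ is then a constant of size $O(M_t)$ plus a sum of centered terms that are independent across firms. In any fixed moment norm these terms are $O(M_tn^{-1/2})$ for firms in $A_a$, and $O(M_tn^{-1/2}k^{-1})$ for the other firms. By Assumption~\ref{as:dynamics},
\[
|\Cov(L_{at},L_{bt'})|\le CM_tM_{t'}\big(c_{|t-t'|}+\mathbf 1\{t=t'\}\big).
\]
Cumulants add over firms, so each joint cumulant of order three or four is at most $Cn^{-1/2}$ times the product of the corresponding $M_t$. In the cumulant expansion of $\Cov(L_{at}L_{bt},L_{at'}L_{bt'})$, every term contains a cumulant that joins the two pairs. This covariance is consequently bounded by
\[
CM_t^2M_{t'}^2\big(c_{|t-t'|}+\mathbf 1\{t=t'\}+n^{-1/2}\big).
\]
Since $T\le\sqrt n$ for large $N$, the expected conditional variance of $T^{-1}\sum_tL_{at}L_{bt}$ is at most $C/T$. Its conditional mean is a time average of a function of $(\mu_t,\zeta_t,\eta_t)$ with uniformly bounded fourth moment. By geometric mixing and Davydov's covariance inequality, that average also has variance at most $C/T$.

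\emph{Step 3: conclusion.}
Chebyshev's inequality, a union bound over the $k^2$ entries, and \eqref{eq:remainder} show that, with probability at least $1-Ck^4/T-o(1)$,
\[
\max_{a,b}\Big|\frac{n\,G_a^\top G_b}{TB}-\mathbf 1\{a=b\}+\frac\rho k\Big|\le\frac{\rho}{2k}.
\]
The normalized off-diagonal entries are then at most $-\rho/(2k)$. Since $\rho\le1$ and $k\ge2$, the diagonal entries lie in $[1/4,\,1-\rho/(2k)]$. Hence $r/(1+r)\ge\rho/(2k)$, and \eqref{eq:pvalue} gives $p\le\exp\{-\binom k2\rho/(2k)\}=e^{-\rho(k-1)/4}$.\qed

\subsection{Proof of Corollary~\ref{cor:unknown}}

Validity follows from Theorem~\ref{thm:valid} and a union bound. The map $w\mapsto(\E V)^{1/2}$ is a seminorm that is continuous in the supremum norm. If it is nonzero, it is positive at some monomial, and this monomial has $\rho>0$ because $U=0$. Apply Theorem~\ref{thm:power} to it and to the grid point nearest the true parameter. Since $k^4/T\to0$, with probability tending to one we have $p^*\le N(N+1)^{d_\theta}e^{-\rho(k-1)/4}\to0$.\qed

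\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\emph{Part (i).}
For fixed $w$, the quantities $V$ and $U$ and the distance from $\psi$ to $\mathcal S_\mu$ are continuous in $(\mu,\phi)$. If \eqref{eq:condition} fails, it therefore fails for some $w$ at a point $(\mu^0,\phi^0)$ in the support of $(\mu,\phi)$. Under Assumption~\ref{as:state} we may take $\mu^0=\mu_{z^0}$ with $z^0$ interior. If $V>U$ at this point, set $\Lambda=0$.

Otherwise Assumption~\ref{as:state} holds, and the component $g$ of $\psi$ orthogonal to $\mathcal S_{\mu^0}$ is nonzero. Up to a constant, $\psi(x')$ is a bounded linear functional of $\delta_{x'}\in H^*$, so $\psi$ and $g$ belong to $H$. Put $m(\mu)=\int s_{z^0}\,d\mu$. The map $z\mapsto m(\mu_z)$ has derivative $\mathcal I_{z^0}$ at $z^0$, and hence a smooth local inverse $\iota$. Define
\[
\Lambda(\mu)=c\,b(\mu)\Big\{\int g\,d\mu-\int g\,d\mu_{\iota(m(\mu))}\Big\},
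\]
where $b$ is a smooth function of $\|\mu-\mu^0\|_*^2$ that equals one near $\mu^0$ and vanishes outside a small ball. The map $z\mapsto\mu_z$ is a homeomorphism onto $\mathcal M$. If the ball is small enough, $\Lambda$ is therefore regular and vanishes on $\mathcal M$. Since $g$ is centered and orthogonal to the score, $\ell=cg$ at $\mu^0$. For large $c$,
\[
V+2\langle\psi,\ell\rangle_{\mu^0}-U=V+2c\|g\|_{\mu^0}^2-U>0 .
\]

In both cases $V+2\langle\psi,\ell\rangle_\mu-U$ is positive on a neighborhood of $(\mu^0,\phi^0)$ in $\mathcal M\times\R^K$. Choose a Lipschitz $\chi$ that is positive at this point and has sufficiently small support. Then $\rho>0$. Apply Theorem~\ref{thm:power}, choosing first $k$ and then $T$.

\medskip
\emph{Part (ii), Step 1: consequences of \eqref{eq:condition}.}
Given $\mu$, the vector $\phi$ has full support. The function $\psi$ is affine in $\phi$, while $U$ does not depend on $\phi$. The bound $V\le U$ thus forces the coefficient of $\phi$ to vanish for every $w$. Because $\Pi_\mu$ is self-adjoint, $H$ is dense in $L^2(\mu)$, and the kernels are continuous,
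\begin{equation}\label{eq:beta}
\Pi_\mu\kappa_\beta=0\quad\text{on }\operatorname{supp}\mu\times\operatorname{supp}\mu .
\end{equation}

Suppose first that Assumptions~\ref{as:dates} and~\ref{as:state} hold. By continuity, \eqref{eq:condition} then holds at every $z$, and each $\mu_z$ has support $\mathcal X$. At $\mu=\mu_z$, define the $\R^d$-valued function
\[
D_z=\Pi_\mu\,\partial_z\alpha(\cdot,\mu_z)=\int\Pi_\mu\kappa_\alpha(\cdot,x';\mu)\,s_z(x')\,\mu(dx').
\]
Then $\langle\psi,s_z\rangle_\mu=\langle w,D_z\rangle_\mu$. Since $\psi\in\mathcal S_\mu$ for every $w$,
\begin{equation}\label{eq:alpha}
\Pi_\mu\kappa_\alpha(x,x';\mu)=D_z(x)^\top\mathcal I_z^{-1}s_z(x').
\end{equation}
The inequality $V\le U$ becomes
$\|\mathcal I_z^{-1/2}\langle w,D_z\rangle_\mu\|_2\le\|\langle w,\Pi_\mu\gamma\rangle_\mu\|_2$.
The coordinates of $\Pi_\mu\gamma$ are linearly independent, so the vector on the right ranges over $\R^J$. The vector on the left is a linear function of it, with norm at most one. Therefore
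\[
\mathcal I_z^{-1/2}D_z=R_z\,\Pi_\mu\gamma,\qquad\|R_z\|_{\mathrm{op}}\le1 .
\]
The matrix $R_z$ is a projection coefficient with an invertible Gram matrix, so it is continuous in $z$. Set $\widetilde\gamma_z=(I_J-R_z^\top R_z)^{1/2}\Pi_\mu\gamma$. For independent standard normal vectors $\xi$ and $\eta$,
\begin{equation}\label{eq:fill}
D_z^\top\mathcal I_z^{-1/2}\xi+\widetilde\gamma_z^\top\eta
=(\Pi_\mu\gamma)^\top\big\{R_z^\top\xi+(I_J-R_z^\top R_z)^{1/2}\eta\big\},
\end{equation}
and the vector in braces is standard normal.

\emph{Step 2: a model without links.}
Let $Q_N$ generate states and characteristics as in \eqref{eq:model}, and returns by
\begin{equation}\label{eq:twin}
y_{it}=\alpha(x_{it},\mu_t)+\beta(x_{it},\mu_t)^\top\{\lambda(\mu_t)+\zeta_t\}+N^{-1/2}\widetilde\gamma_{z_t}(x_{it})^\top\eta_t+\sigma e_{it}.
\end{equation}
Taking $Z=(\mu_t,\zeta_t,\eta_t)_t$ shows that $Q_N\in\mathcal H_0$. The array $X=(x_{it})$ has the same law in both models, so it suffices to compare the conditional laws of returns given $X$.

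Fix an interior path $z^0=(z_t^0)_{t\le T}$ and draw $X$ under it. Either conditional law is obtained by drawing $z$ from its posterior given $X$ and then drawing fresh innovations. Put
\[
h_t=\sqrt N(z_t-z_t^0),\qquad
\Delta_t=N^{-1/2}\sum_{i=1}^N\mathcal I_{z_t^0}^{-1}s_{z_t^0}(x_{it}).
\]
We use the Bernstein--von Mises theorem \citep[Theorem~10.1 and Lemma~10.6]{vdV1998}. It applies to an identifiable i.i.d.\ model on a compact parameter set that is continuous in total variation and differentiable in quadratic mean at an interior true value, with nonsingular information and a continuous positive prior density. These conditions hold for the histories $(x_{it})_{t\le T}$, whose density is $\prod_tf(x_{it},z_t)$. The theorem states that the posterior law of $(h_t)_t$ is within $o_p(1)$ in total variation of
\begin{equation}\label{eq:bvm}
\bigotimes_{t\le T}N\big(\Delta_t,\mathcal I_{z_t^0}^{-1}\big).
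\end{equation}
In particular, $h_t=O_p(1)$.

\emph{Step 3: comparison.}
Let a superscript $0$ denote evaluation at the state $\mu_t^0=\mu_{z_t^0}$, and let $\phi_t^0=\lambda(\mu_t^0)+\zeta_t$. We show that both conditional laws are within $o_p(1)$ in total variation of the law, given $X$, of
\begin{equation}\label{eq:reference}
\Big[\alpha^0+\beta^{0\top}\phi_t^0+N^{-1/2}\big\{D^{0\top}\Delta_t+(\Pi^0\gamma^0)^\top\eta_t\big\}\Big](x_{it})+\sigma e_{it}.
\end{equation}
Two modifications have a vanishing effect in total variation. First, we may drop terms that are independent of $(e_{it})$ and are $o_p(N^{-1/2})$ uniformly in $i$, because
$\TV\{N(m,\sigma^2I),N(m',\sigma^2I)\}\le\|m-m'\|_2/(2\sigma)$.
Second, suppose that $\zeta_t$ enters only through $(I_K+E_t)\phi_t^0+b_t$, where $E_t$ and $b_t$ are $o_p(1)$ functions of $(X,z,\eta)$. We may replace this vector by $\phi_t^0$, because its conditional law is Gaussian with mean and covariance approaching $\lambda(\mu_t^0)$ and $I_K$.

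Expand \eqref{eq:model} around $\mu_t^0$ by \eqref{eq:taylor}. Up to a uniform $o_p(N^{-1/2})$ term, $y_{it}-\sigma e_{it}$ is the value at $x_{it}$ of
\[
\alpha^0+\beta^{0\top}\{\phi_t^0+\lambda(\hmu_t)-\lambda(\mu_t^0)\}
+\int(\kappa_\alpha^0+\kappa_\beta^{0\top}\phi_t^0)(\cdot,x')\,\hmu_t(dx')+N^{-1/2}\gamma^{0\top}\eta_t .
\]
Split the last two terms into their projections on the span of $\beta^0$ and their residuals. The projections and $\lambda(\hmu_t)-\lambda(\mu_t^0)$ are removed by the second modification. By \eqref{eq:beta} and \eqref{eq:alpha}, the residuals sum to $N^{-1/2}\{D^{0\top}\Delta_t+(\Pi^0\gamma^0)^\top\eta_t\}$, which does not involve $\zeta_t$. This gives \eqref{eq:reference}.

Expand \eqref{eq:twin} in the same way, with $\mu_{z_t}$ in place of $\hmu_t$, and use the continuity of $\widetilde\gamma_z$. Up to a negligible term, the residuals now sum to $N^{-1/2}\{D^{0\top}h_t+\widetilde\gamma^{0\top}\eta_t\}$. By \eqref{eq:bvm} we may replace $h_t$ by $\Delta_t+\mathcal I_{z_t^0}^{-1/2}\xi_t$, with independent standard normal $\xi_t$. Identity \eqref{eq:fill} again gives the law of \eqref{eq:reference}.

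The distance between the two conditional laws therefore tends to zero in probability under every interior $z^0$. Integrating over $X$ and $z^0$ gives $\TV(\PP_{N,T},Q_N)\to0$.

\emph{Step 4: the case $J=0$.}
Here Assumptions~\ref{as:dates} and~\ref{as:state} are not needed. The condition $V=0$ gives \eqref{eq:beta} and the same identity for $\kappa_\alpha$. Define $Q_N$ by \eqref{eq:twin} without the weak factor. Condition on both $X$ and the state path, and expand \eqref{eq:model} around $\mu_t$. All $x_{it}$ lie in $\operatorname{supp}\mu_t$ almost surely, so the residual terms in Step~3 vanish at the observed firms. The same two modifications turn \eqref{eq:model} into \eqref{eq:twin}.\qed

\subsection{Proof of Corollary~\ref{cor:identified}}

Subtracting $F(x_{it},\hmu_t)$ from each return is a measurable bijection of the sample space. It preserves total variation, maps $\mathcal H_0(F)$ onto $\mathcal H_0$, and replaces $\alpha$ by $\alpha-F$ in \eqref{eq:model}. This replaces $\psi$ by $\psi-\psi_F$ and leaves $U$ unchanged. Theorem~\ref{thm:dichotomy}(ii) gives sufficiency. Theorems~\ref{thm:valid} and~\ref{thm:dichotomy}(i) give necessity, since the distance to the null is at least power minus level. If $J=0$, the condition is $\psi_F=\psi$ for all $w$, which is the stated kernel identity because $\kappa_\beta=0$. Finally, $\Pi_\mu$ annihilates the kernel of $\beta(x)^\top c(\mu)$.\qed

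\subsection{Proof of Theorem~\ref{thm:premia}}

\emph{Part (i).}
Condition on the state path and consider one date, with state $\mu$. Let $P_0$ be the joint law of the characteristics and the factor return $\phi=\lambda(\hmu)+\zeta$. Put $\bar\kappa=N^{-1}\sum_i\kappa_\lambda(x_i;\mu)$, and let $P_1$ be the law with $\phi=\lambda(\mu)+\bar\kappa+\zeta$ instead. By \eqref{eq:taylor},
\[
\KL(P_0\|P_1)=\tfrac12\E\|\lambda(\hmu)-\lambda(\mu)-\bar\kappa\|_2^2\le C\,\E\|\hmu-\mu\|_*^4\le CN^{-2}.
\]
Write $v=\phi-\lambda(\mu)$. Relative to $\mu^{\otimes N}\otimes N(\lambda(\mu),I_K)$, the law $P_1$ has density $\exp(v^\top\bar\kappa-\|\bar\kappa\|_2^2/2)$. As in the Gaussian linearization of \citet{Hubbard1959}, let $P_2$ have density
\[
c^{-1}\exp(v^\top\bar\kappa)=c^{-1}\prod_{i=1}^N\exp\{v^\top\kappa_\lambda(x_i;\mu)/N\},
\qquad c=\E\,e^{\|\bar\kappa\|_2^2/2}.
\]
Under $P_2$ the characteristics are i.i.d.\ given $\phi$. Since $\bar\kappa$ is an average of bounded centered vectors and $\log c\le c-1$,
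\[
\KL(P_1\|P_2)=\log c-\tfrac12\E\|\bar\kappa\|_2^2\le C\,\E\|\bar\kappa\|_2^4\le CN^{-2}.
\]
By Assumption~\ref{as:dates}, both divergences add over dates. Pinsker's inequality and the triangle inequality give a total variation bound of $C\sqrt T/N$, uniformly in the state path. Generating returns by the same equation and integrating out the latent variables cannot increase it. If $\alpha$ and $\beta$ depend only on own characteristics, the resulting law lies in $\mathcal H_{00}$, with $Z$ consisting of the states, factor returns, and weak factors.

\emph{Part (ii).}
Take $P=K=1$, $J=0$, $\alpha=0$, and $\beta=1$. Let every $\mu_t$ be uniform, and set $\lambda(\mu)=\int g\,d\mu$ with $g(x)=\sqrt{12}(x-1/2)$. Split the firms into two groups of size $n=N/2$. At each date, let $\xi_a=n^{-1/2}\sum_{i\in A_a}g(x_{it})$, let $\bar y_a$ be the average return in group $a$, and put $\epsilon=1/(2\sqrt n)$. Define
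\[
B_t=\sin(\xi_1-\epsilon\bar y_1)\,\sin(\xi_2-\epsilon\bar y_2).
\]
Under $\mathcal H_{00}$ and given $Z$, the $B_t$ are independent and lie in $[-1,1]$. Each is a product of two i.i.d.\ variables, so its mean is nonnegative. By Hoeffding's inequality, rejecting when $\sum_tB_t\le-\sqrt{2T\log(1/\tau)}$ has level $\tau$.

Under the model, $\bar y_a=\zeta+\epsilon(\xi_1+\xi_2)+\sigma\bar e_a$. The $\xi_a$ are independent and symmetric, and converge to a standard normal with all moments. A second-order Taylor expansion gives
\[
\E B_t=-2\epsilon^2\,\E(\cos\xi_1)\,\E(\xi_2\sin\xi_2)+\epsilon^2(\E\cos\xi_1)^2+o(\epsilon^2)
=-\frac{1+o(1)}{2eN}.
\]
The $B_t$ are i.i.d.\ and bounded, so the power tends to one when $T/N^2\to\infty$.\qed

\end{document}
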